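# A Short Proof of the Regret Bound for Thompson Sampling in Gaussian Process MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayrooti, Vakili, Prorok and Ek (2025) state that Thompson sampling in an episodic Markov decision process, with a joint Gaussian process prior on rewards and transitions, has regret $\mathcal O(\log(Td/\delta)\sqrt{T\Gamma(T)})$ with probability $1-\delta$. We give a short proof that exchanges the true and sampled models and then counts the episodes that visit a poorly known input. It needs no Hessian bound and replaces the logarithm by its square root. For every horizon $H$ and every $\delta$, the bound holds for all large $T$, with a constant independent of $H$ and $\delta$. It suffices that $T\gtrsim dH^2\Gamma(T)/\delta^2$. Without some such condition the statement is false, and we show that neither exponent 2 can be lowered.

## 1 Introduction

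An agent that learns to control an unknown system must give up some reward to gain information. Thompson sampling (TS) makes this trade by drawing a model from the posterior and acting as though the draw were correct (Thompson, 1933). Gaussian process (GP) priors make the method applicable to continuous Markov decision processes (MDPs).

Bayrooti, Vakili, Prorok and Ek (2025), henceforth BVPE, study TS when the reward and the next state are the $d$ outputs of one GP. They call the algorithm RL-GPS. Their main result, Theorem 2, states that over $K$ episodes of length $H$, with probability $1-\delta$,

$$
\mathrm{Regret}(T)=\mathcal O\Big(\log(Td/\delta)\sqrt{T\,\Gamma(T)}\Big). \tag{1}
$$

Here $T=KH$, and $\Gamma$ is the maximum information gain. Their argument uses second-order confidence bounds for composed GPs, recursive upper and lower value functions, an analysis of saturated actions, and three lemmas on posterior variances. We prove (1) without any of these.

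### 1.1 Contributions

The proof rests on two observations.

1. The regret of an episode is at most the sum of two identically distributed variables. One of them is the amount by which the sampled model overestimates the return of its own policy.
2. Only $\mathcal O(\Gamma(T))$ episodes can visit an input whose posterior standard deviation exceeds a constant times $\sqrt{\Gamma(T)/T}$. The count uses one input per episode, so delayed updates need no separate treatment.

Markov's inequality is then applied only to the *number* of costly episodes. This keeps the factor $1/\delta$ out of the leading term.

The range of validity of (1) is not specified by BVPE. We prove it as an asymptotic statement in $K$, with a constant independent of $H$ and $\delta$ (Theorem 1 and Remark 1). As an inequality for all $K,H,\delta$ at once, **it is false**. Takeno and Iwazaki (2026a) showed this for noisy bandits. Section 5 shows it for the exact observations of RL-GPS, and shows that our range has the best possible exponents in $H$ and $\delta$.

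### 1.2 Related work

**RL with TS.** The equality in law of the true and sampled models, and the telescoping of Bellman errors, come from Osband, Russo and Van Roy (2013); see also Russo and Van Roy (2014). Osband and Van Roy (2014) and Chowdhury and Gopalan (2019) combine them with a Lipschitz condition on values, as we do in Step 2. Flynn et al. (2026) bound the expected regret for noisy GP dynamics on unbounded state spaces, with known rewards and independent outputs. Applying Markov's inequality to an expected-regret bound multiplies its leading term by $1/\delta$, so it does not give the dependence on $\delta$ in (1).

**Regret tails in GP bandits.** The closest work is Takeno and Iwazaki (2026a). For noisy GP bandits they rule out a uniform logarithmic dependence on $1/\delta$, question the saturated-action step of BVPE, and prove a bound $\mathcal O(\sqrt{T\Gamma(T)\log T/\delta})$. They also bound the expected number of costly rounds through the posterior variances at the optimal and chosen actions. Our Step 1 is a version of that idea for MDPs, stated as a comparison of tails. Section 5 adapts their two-armed example.

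**Counting uncertain inputs.** Separating episodes that stay in known territory from those that leave it goes back to Kearns and Singh (2002). Lemma 1 is a variant of eluder-dimension counts (Russo and Van Roy, 2013; Huang et al., 2021) and of the elliptical potential count lemma (Flynn and Reeb, 2024, Lemma D.9). Iwazaki and Takeno (2025) apply such counts with a small regularizer to noiseless bandits. Takeno and Iwazaki (2026b) remove the multiplicative cost of batching in GP bandits. We use none of these results as a black box.

## 2 Problem formulation

Let $\mathcal S\subseteq\mathbb R^{d_S}$ and $\mathcal A\subseteq\mathbb R^{d_A}$ be the state and action spaces. Put $\mathcal Z=\mathcal S\times\mathcal A$ and $d=d_S+1$. A *model* is a map $f=(f_R,f_S):\mathcal Z\to\mathbb R\times\mathcal S$. At step $h$ of episode $k$, the input $z_{h,k}=(s_{h,k},a_{h,k})$ yields the reward $f_R(z_{h,k})$ and the next state $s_{h+1,k}=f_S(z_{h,k})$. Both are observed. The initial state $s_{1,k}$ may be any function of the earlier episodes and of independent randomness.

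The optimal value functions of a model $g$ are given by $V^g_{H+1}=0$ and

$$
V^g_h(s)=\max_{a\in\mathcal A}\big\{g_R(s,a)+V^g_{h+1}(g_S(s,a))\big\}. \tag{2}
$$

As in BVPE, the maxima are assumed to be attained. Let $\pi^g$ be the greedy policy, with a fixed measurable rule for ties. Write $J_k(g,\pi)$ for the return of a policy $\pi$ in the model $g$, starting from $s_{1,k}$. If the agent plays $\pi_k$ in episode $k$, then

$$
\mathrm{Regret}(T)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=J_k(f,\pi^f)-J_k(f,\pi_k).
$$

**Multi-output Gaussian processes.** Let $\kappa:\mathcal Z\times\mathcal Z\to\mathbb R^{d\times d}$ be a nonzero kernel, and let $\mathbf K_t$ be its block matrix at inputs $z_1,\dots,z_t$, which may repeat. For a fixed $\lambda>0$, define

$$
\Gamma(t)=\sup_{z_1,\dots,z_t}\tfrac12\log\det\big(\mathbf I+\lambda^{-2}\mathbf K_t\big),\qquad \gamma_t=\max\{\Gamma(t),1\}.
$$

The function $\Gamma$ is nondecreasing, and it is subadditive by Fischer's determinant inequality. Since $\Gamma(1)>0$, we have $\gamma_t=\mathcal O(\Gamma(t))$.

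## 3 Reinforcement learning with GP sampling

**Assumption 1.** The true model is $f\sim\mathrm{GP}(0,\kappa)$, and each output has prior variance at most 1.

The variance normalization is the one BVPE use in the proof of their Lemma 1.

> **Algorithm 1 (RL-GPS).** For $k=1,\dots,K$:
> 1. Draw $\hat f_k$ from the posterior of $f$ given all data so far.
> 2. Solve (2) for $\hat f_k$, and play $\pi_k=\pi^{\hat f_k}$ for $H$ steps.
> 3. Add the observed rewards and transitions to the data.

Let $\mathcal F_k$ consist of the first $k-1$ episodes together with $s_{1,k}$. **Given $\mathcal F_k$, the models $f$ and $\hat f_k$ are independent and identically distributed.** Their common law is the GP conditioned on its values at the visited inputs. Write $\mu_k(z)$ and $\Sigma_k(z)$ for its mean and covariance at $z$, and put

$$
\sigma_k(z)=\sqrt{\operatorname{tr}\Sigma_k(z)}\le\sqrt d .
$$

The MDP and the algorithm of BVPE have exact observations, and we follow them. Their background section, however, writes the posterior for observations with noise variance $\lambda^2$. Appendix B proves (1) for large $K$ in that model too.

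## 4 Analysis

### 4.1 Confidence intervals

Fix $\delta\in(0,1)$ and put $\rho=\delta/(8K)$. Define the largest model error and the largest uncertainty met in episode $k$:

$$
e_k=\max_{h\le H}\|\hat f_k(z_{h,k})-f(z_{h,k})\|,\qquad w_k=\max_{h\le H}\sigma_k(z_{h,k}).
$$

BVPE (Section 4.1) take the usual GP confidence bound as given, citing Srinivas et al. (2010). After a union bound over outputs, it says that for each $k$, with probability at least $1-\rho$,

$$
\|f(z)-\mu_k(z)\|\le\beta\,\sigma_k(z)\quad\text{for all }z,\qquad \beta=\mathcal O\big(\sqrt{\log(Td/\delta)}\big). \tag{3}
$$

The sample $\hat f_k$ satisfies (3) with the same probability, so the triangle inequality gives

$$
\Pr(e_k>2\beta r)\le\Pr(w_k>r)+2\rho. \tag{4}
$$

We need only (4), and only for $r\ge\min\{1,\lambda/\sqrt T\}$. A uniform bound such as (3) requires regularity that BVPE leave implicit. Appendix A therefore also proves (4) directly for Hölder kernels, which include the RBF and Matérn kernels.

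### 4.2 Performance analysis of RL-GPS

**Assumption 2.** Almost surely, each $V_h^f$ is $u_G$-Lipschitz.

This is the first-order part of the smoothness assumption of BVPE. It also holds for every $\hat f_k$, which has the same law as $f$. Put $L=1+u_G$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and the confidence bound (4) hold. For all $K,H\ge1$, with probability at least $1-\delta$,*

$$
\mathrm{Regret}(T)\le4L\beta\left(\lambda\sqrt{8T\gamma_T}+\frac{14\sqrt d\,H\gamma_T}{\delta}\right). \tag{5}
$$

*In particular, if $T\ge dH^2\gamma_T/\delta^2$, then*

$$
\mathrm{Regret}(T)=\mathcal O\Big(\sqrt{\log(Td/\delta)}\,\sqrt{T\,\Gamma(T)}\Big), \tag{6}
$$

*with a constant independent of $K$, $H$ and $\delta$. This implies (1).*

### 4.3 Proof of Theorem 1

**Step 1: Exchanging the two models.** The policy $\pi_k$ is optimal for $\hat f_k$, so $J_k(\hat f_k,\pi_k)-J_k(\hat f_k,\pi^f)\ge0$. Adding this quantity to $\Delta_k$ gives

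$$
\Delta_k\le\underbrace{J_k(\hat f_k,\pi^{\hat f_k})-J_k(f,\pi^{\hat f_k})}_{W_k}+\underbrace{J_k(f,\pi^f)-J_k(\hat f_k,\pi^f)}_{W_k'}.
$$

Exchanging $f$ and $\hat f_k$ turns $W_k$ into $W_k'$, so the two have the same law. Hence, for every $x$,

$$
\Pr(\Delta_k>2x)\le2\Pr(W_k>x).
$$

**Step 2: Bounding the overestimate.** Write $V_h=V_h^{\hat f_k}$. The agent acts greedily, so (2) and Assumption 2 give

$$
V_h(s_{h,k})=\hat f_{R,k}(z_{h,k})+V_{h+1}\big(\hat f_{S,k}(z_{h,k})\big)\le f_R(z_{h,k})+V_{h+1}(s_{h+1,k})+Le_k.
$$

Summing over $h$ yields $W_k\le LHe_k$. Together with Step 1 and (4), this gives

$$
\Pr(\Delta_k>4L\beta Hr)\le2\Pr(w_k>r)+\frac{\delta}{2K}. \tag{7}
$$

**Step 3: Counting the costly episodes.** First take $r=\sqrt d$ in (7). Since $w_k\le\sqrt d$, with probability at least $1-\delta/2$ every episode has $\Delta_k\le4L\beta H\sqrt d$.

Next take $r=\epsilon_T:=\lambda\sqrt{8\gamma_T/T}$, and let $N$ be the number of episodes with $\Delta_k>4L\beta H\epsilon_T$. By Lemma 1 below, at most $3\gamma_T$ episodes have $w_k>\epsilon_T$. Summing (7) over $k$ gives $\mathbb EN\le6\gamma_T+\delta/2\le7\gamma_T$. By Markov's inequality, $N\le14\gamma_T/\delta$ with probability at least $1-\delta/2$.

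When both events occur,

$$
\mathrm{Regret}(T)\le4L\beta H\big(K\epsilon_T+\sqrt d\,N\big),
$$

which gives (5). If $T\ge dH^2\gamma_T/\delta^2$, then $\sqrt d\,H\gamma_T/\delta\le\sqrt{T\gamma_T}$, which gives (6). ∎

### 4.4 A counting lemma for multi-output GPs

The lemma holds because one exact observation is at least as informative as any number of noisy repetitions of it.

**Lemma 1.** *Let $t\ge K$ be an integer and put $\epsilon_t=\lambda\sqrt{8\gamma_t/t}$. For every sequence of inputs, at most $3\gamma_t$ episodes have $w_k>\epsilon_t$.*

*Proof.* Write $\epsilon=\epsilon_t$ and $n=\lfloor3\gamma_t\rfloor+1\le4\gamma_t$. Suppose that episodes $k_1<\dots<k_n$ contain inputs $x_1,\dots,x_n$ with $\sigma_{k_j}(x_j)>\epsilon$. Posterior covariances depend only on the inputs, so we treat all inputs as fixed. Let $\mathbf K$ be the block kernel matrix of $x_1,\dots,x_n$.

Since $n\le K\le t$, the integer $m=\lfloor t/n\rfloor$ satisfies $m\ge t/(2n)\ge\lambda^2/\epsilon^2$. Repeating each $x_j$ exactly $m$ times gives at most $t$ inputs. Their kernel matrix has the same nonzero eigenvalues as $m\mathbf K$, so

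$$
2\gamma_t\ge\log\det(\mathbf I+m\lambda^{-2}\mathbf K)\ge\log\det(\mathbf I+\epsilon^{-2}\mathbf K).
$$

The last matrix is the joint covariance of $y_j=g(x_j)/\epsilon+\xi_j$, where $g\sim\mathrm{GP}(0,\kappa)$ and the $\xi_j\sim\mathcal N(0,\mathbf I_d)$ are independent. Its determinant is therefore $\prod_j\det\operatorname{Cov}(y_j\mid y_1,\dots,y_{j-1})$.

The inputs $x_1,\dots,x_{j-1}$ are among those observed exactly before episode $k_j$. Further conditioning only decreases a Gaussian covariance, so

$$
\operatorname{Cov}(y_j\mid y_1,\dots,y_{j-1})\succeq\mathbf I_d+\epsilon^{-2}\Sigma_{k_j}(x_j).
$$

Since $\det(\mathbf I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, each factor in the product exceeds 2. Thus $2\gamma_t\ge n\log2>3\gamma_t\log2>2\gamma_t$, a contradiction. ∎

This completes the proof. The following remarks concern only the range of $T$.

**Remark 1 (all kernels).** For any fixed $H$ and $\delta$, (6) holds for all large $K$. By subadditivity, $\Gamma(t)/t$ converges to $c=\inf_t\Gamma(t)/t$. If $c=0$, the condition in Theorem 1 eventually holds. If $c>0$, the first event of Step 3 already gives $\mathrm{Regret}(T)\le4L\beta\sqrt d\,T\le4L\beta\sqrt{d/c}\,\sqrt{T\Gamma(T)}$.

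**Remark 2 (the range in BVPE).** The last step of BVPE replaces $T+H^2\Gamma(K)$ by $\mathcal O(T)$, so it tacitly requires $T\gtrsim H^2\Gamma(K)$. Our condition can likewise be relaxed to $T\ge dH^2\gamma_K/\delta^2$. Use the additional threshold $r=\epsilon_K$ in Step 3. With probability at least $1-3\delta/2$,

$$
\mathrm{Regret}(T)\le4L\beta\Big(T\epsilon_T+\frac{14H}{\delta}\big(\gamma_T\epsilon_K+\sqrt d\,\gamma_K\big)\Big).
$$

The relaxed condition gives $\gamma_T\le H\gamma_K\le K$ and $\epsilon_K\le\lambda\delta\sqrt{8/H}$. Hence $H\gamma_T\epsilon_K/\delta\le\lambda\sqrt{8T\gamma_T}$ and $\sqrt d\,H\gamma_K/\delta\le\sqrt{T\gamma_T}$. Running the argument with $2\delta/3$ in place of $\delta$ changes only constants and gives (6).

## 5 The range cannot be enlarged

Consider two actions with state-independent rewards $\theta_1\sim\mathcal N(0,1)$ and $\theta_2\sim\mathcal N(0,v^2)$. The rewards are independent, $0<v\le1$, and $f_S\equiv0$. All value functions are constant in the state, so the assumptions of BVPE hold, as does (3). Moreover, $\Gamma(T)\le\log(1+T/\lambda^2)$.

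**Proposition 1.** *There are numbers $p_n>0$, with $p_n=n^{-1-v^2-o(1)}$ as $n\to\infty$, such that $\Pr(\mathrm{Regret}(T)\ge Hn)\ge p_n$ for all $H$ and all $K\ge n$.*

*Proof.* Put $x=v\sqrt{2\log(2n)}$ and

$$
A=\{x\le\theta_1\le x+1,\quad x+2\le\theta_2\le x+3\}.
$$

Integrating the two Gaussian densities gives

$$
\Pr(A)=\exp\Big(-\frac{x^2}{2}-\frac{x^2}{2v^2}+\mathcal O(x)\Big)=n^{-1-v^2-o(1)}.
$$

Fix rewards in $A$. With probability $1/2$, the first episode uses only action 1. From then on, the sampled reward of action 1 equals $\theta_1\ge x$. Until action 2 is tried, its sampled reward is a fresh $\mathcal N(0,v^2)$ variable, which reaches $x$ with probability at most $e^{-x^2/(2v^2)}=1/(2n)$.

So with probability at least $1/4$, the first $n$ episodes use only action 1. Each of them costs at least $H$. Take $p_n=\Pr(A)/4$. ∎

**Dependence on $\delta$.** Let $H=1$ and $\delta=T^{-a}$. For $0<a<1/2$, Theorem 1 gives (1) on these instances for large $T$. For $a>1/2$, choose $b\in(1/2,1)$ and $v$ with $b(1+v^2)<a$, and take $n=\lceil T^b\rceil$. For large $T$, the regret is at least $T^b$ with probability greater than $\delta$. The right side of (1) is only $T^{1/2+o(1)}$, so (1) fails.

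**Dependence on $H$.** Fix $\delta<p_1$ and $\eta\in(0,1)$, and let $K=\lceil H^{1-\eta}\rceil$. The regret is at least $H$ with probability greater than $\delta$. The right side of (1) is only $H^{1-\eta/2+o(1)}$, so (1) fails as $H\to\infty$.

Neither exponent 2 in the condition $T\ge dH^2\gamma_T/\delta^2$ can therefore be lowered.

## 6 Conclusion

The regret bound for RL-GPS follows from exchanging the two models, telescoping the Bellman equation, and counting uncertain episodes. The argument gives a smaller logarithmic factor under a weaker smoothness assumption. It also determines the powers of $H$ and $1/\delta$ that $T$ must exceed for the bound to hold.

**Limitations.** The exchange requires samples from the actual posterior. It does not cover approximate or misspecified samplers, including one that applies the noisy posterior formula to exact data. It also does not cover initial states chosen with knowledge of $f$. The almost-sure Lipschitz bound inherited from BVPE is restrictive. If it fails with probability at most $\rho$, then (7) gains a term $2\rho$ and only the constants change.

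## A Proof of the confidence bound for Hölder kernels

A reader who grants (3), as BVPE do, does not need this appendix. The state space may be unbounded here. The idea of confining the trajectories to a ball is taken from Flynn et al. (2026).

**Lemma 2.** *Let Assumption 1 hold, and let the actions and initial states lie in fixed bounded sets. Suppose that $f$ has continuous paths and that, for some $M>0$ and $\alpha\in(0,1]$, each output satisfies*

$$
\mathbb E\big(f_i(z)-f_i(z')\big)^2\le M^2\|z-z'\|^{2\alpha}.
$$

*Then (4) holds for all $r\ge\min\{1,\lambda/\sqrt T\}$, with $\beta=C\sqrt{\log(Td/\delta)}$. The constant $C$ depends only on $M$, $\alpha$, $\lambda$, the dimensions and the two bounded sets.*

*Proof.* We use Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1), in the following combined form. Let $G$ be a separable, centered, real Gaussian process on a set $B$, with variances at most $r^2$. Let $\mathsf N(u)$ be the covering number of $B$ at radius $u$ in the $L^2$ metric of $G$. With probability at least $1-p$,

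$$
\sup_B|G|\le C_0\Big(\int_0^r\sqrt{\log\mathsf N(u)}\,du+r\sqrt{\log(2/p)}\Big),
$$

where $C_0$ is an absolute constant.

Let $\mathcal Z_R=\{(s,a)\in\mathcal Z:\|s\|\le R\}$, where $R$ exceeds the norms of all actions and initial states. If $B\subseteq\mathcal Z_R$ and $G$ satisfies the increment bound of the lemma, a volume argument gives

$$
\mathsf N(u)\le\big(1+4R(M/u)^{1/\alpha}\big)^{d_S+d_A}.
$$

Integrate this estimate and take a union bound over outputs. For any $\mathbb R^d$-valued $G$ whose coordinates satisfy these conditions, with probability at least $1-\rho$,

$$
\sup_B\|G\|\le C_1r\sqrt{\log\frac{2+R+1/r}{\rho}}. \tag{8}
$$

First apply (8) to $G=f$, with $B=\mathcal Z_R$, $r=1$ and $R=C_2/\rho$. For a large enough constant $C_2$, the right side is at most $R$. So with probability at least $1-\rho$, no trajectory leaves $\mathcal Z_R$.

Next condition on $\mathcal F_k$ and take

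$$
G=(\hat f_k-f)/\sqrt2,\qquad B=\{z\in\mathcal Z_R:\sigma_k(z)\le r\}.
$$

This process is centered and has the posterior covariance. Conditioning does not increase the variance of an increment, so (8) applies. It gives $\sup_B\|\hat f_k-f\|\le2\beta r$ with probability at least $1-\rho$, for $\beta$ as in the statement.

On these two events, $w_k\le r$ implies $e_k\le2\beta r$. This is (4). ∎

## B Noisy rewards and transitions

Suppose now that the reward and next state are $f(z_{h,k})+\xi_{h,k}$. The noise vectors are independent and centered Gaussian, with a known covariance $\preceq\lambda^2\mathbf I_d$. Returns and the recursion (2) are averaged over the noise, and Algorithm 1 samples from the corresponding posterior. When the covariance equals $\lambda^2\mathbf I_d$, this is the posterior displayed in Section 2 of BVPE.

**Proposition 2.** *Under Assumptions 1 and 2 and the confidence bound (3), with probability at least $1-\delta$,*

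$$
\mathrm{Regret}(T)\le2L\beta\left(\lambda\sqrt{\frac{24\,T\,\Gamma(T)}{\delta}}+\frac{12\sqrt d\,H\,\Gamma(T)}{\delta}\right).
$$

*For any fixed $H$ and $\delta$, (1) holds for all large $K$, with a constant independent of $H$ and $\delta$.*

For $H=1$, the factor $\delta^{-1/2}$ in the leading term is that of Takeno and Iwazaki (2026a).

*Proof.* Let $C_k$ be the $Hd\times Hd$ posterior covariance at the inputs of episode $k$, computed from the earlier inputs with noise covariance $\lambda^2\mathbf I_d$. It dominates the actual posterior covariance. Put $u_k=\min\{1,\lambda^{-2}\operatorname{tr}C_k\}$. Factoring the determinant as in Lemma 1, with one block per episode, gives

$$
(\log2)\sum_ku_k\le\sum_k\log\det(\mathbf I+\lambda^{-2}C_k)=\log\det(\mathbf I+\lambda^{-2}\mathbf K_T)\le2\Gamma(T).
$$

Hence $\sum_ku_k\le3\Gamma(T)$. Since $\operatorname{tr}C_k\le Hd$, considering the cases $u_k<1$ and $u_k=1$ gives

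$$
\sum_h\sigma_k(z_{h,k})\le\sqrt{H\operatorname{tr}C_k}\le\phi(u_k),\qquad \phi(u):=\lambda\sqrt{Hu}+\sqrt d\,Hu.
$$

Step 1 is unchanged. Averaging Step 2 over the noise gives

$$
W_k\le L\,\mathbb E\Big[\sum_h\|\hat f_k(z_{h,k})-f(z_{h,k})\|\;\Big|\;\mathcal F_k,f,\hat f_k\Big].
$$

Let $\bar u_k=\mathbb E[u_k\mid\mathcal F_k,f,\hat f_k]$, and let $\bar u_k'$ be the same function with the two models exchanged. These variables have the same law. If both models satisfy (3), concavity of $\phi$ gives $W_k\le2L\beta\phi(\bar u_k)$. By symmetry it also gives $W_k'\le2L\beta\phi(\bar u_k')$. This happens for all $k$ with probability at least $1-\delta/4$.

On that event, the Cauchy–Schwarz inequality gives

$$
\mathrm{Regret}(T)\le2L\beta\big(\lambda\sqrt{2TU}+\sqrt d\,HU\big),\qquad U=\sum_k(\bar u_k+\bar u_k').
$$

Since $\mathbb EU\le6\Gamma(T)$, Markov's inequality gives $U\le12\Gamma(T)/\delta$ with probability at least $1-\delta/2$. This proves the displayed bound.

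The bound implies (1) once $T\ge dH^2\gamma_T/\delta^2$ and $\log(Td/\delta)\ge1/\delta$. If $\Gamma(T)=o(T)$, both conditions eventually hold. Otherwise, $U\le2K$ gives $\mathrm{Regret}(T)\le4L\beta(\lambda+\sqrt d)T$, and (1) follows as in Remark 1. ∎
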